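# Semidefinite Formulations as Strong as Directed Multi-Commodity Flow Need Nearly Quadratic Size on Some Networks of Degree Three

Claude

*Autonomous unpublished manuscript*

Restoration models for power systems require every energized island to contain an energized generator. Single-commodity flow expresses this requirement compactly but weakly. Multi-commodity flow is strong, but has quadratic size even on sparse networks. We ask whether semidefinite programming can provide the same strength at a smaller size. We study a family of cuts that contains both the Type I and the Type II cuts for island energization and is implied by directed multi-commodity flow. We construct networks with $n$ buses and maximum degree three on which every semidefinite formulation implying these cuts has size at least $n^{2-o(1)}$. The bound persists when the right-hand sides of the cuts are divided by $n^{o(1)}$, and its exponent is optimal. For Type I cuts alone, we prove a worst-case bound of $n^{6/5-o(1)}$ with the same degree and accuracy. No symmetry or block structure is assumed of the formulation. The results are asymptotic, and the networks are not planar. The main tool is a low-degree factorization of positive semidefinite matrix functions.

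*Subject classifications:* Integer Programming, Semidefinite Programming, Networks, Energy

*Area of review:* Optimization

## 1. Introduction

After a blackout, a power system is rebuilt outward from the few generators that can start without external power. At every step, each energized bus must be joined to an energized generator by energized branches. Patsakis, Aravena, Rajan and Oren (n.d.) call this the island energization (IE) requirement. They show that the way it is formulated strongly affects the solution of black start allocation models.

Their experiments expose a conflict between size and strength. The single-commodity flow formulation is small and gives poor bounds. The multi-commodity formulation gives good bounds, but on their systems with 300 and 500 buses its root relaxation was not solved within the time limit. They therefore generate two exponential families of inequalities, the Type I and Type II cuts, during the search.

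A small convex formulation implying such cuts would remove the conflict, and semidefinite programming is a natural candidate. It is already used for ac power flow (Lavaei and Low 2012). A matrix variable of order $s$ has about $s^2/2$ entries, so a matrix of order $O(n)$ has room for all the flow variables of a sparse network with $n$ buses. Savings do occur on dense graphs. The spanning tree polytope of the complete graph needs nearly $n^3$ linear inequalities (Pelleriti and Pokutta 2026a), yet it has a semidefinite formulation of order $O(n^2)$ (Pokutta 2026).

We show that, in the worst case, sparse networks admit no polynomial saving over directed multi-commodity flow. We work with a common generalization of the two cut families, which we call Type III cuts. Our results are the following.

1. On some networks of maximum degree three, every semidefinite formulation implying the Type III cuts within a factor $n^{o(1)}$ has size at least $n^{2-o(1)}$. If the cuts are needed only for $t\ge n^{\Omega(1)}$ critical buses, the bound is $t\,n^{1-o(1)}$. Using one commodity per critical bus is thus optimal up to a factor $n^{o(1)}$ (Theorem 1).
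2. On some networks of maximum degree three, implying only the Type I cuts within a factor $n^{o(1)}$ requires size $n^{6/5-o(1)}$ (Theorem 2). Hence semidefinite programming cannot, in general, combine the strength of undirected multi-commodity flow with the size of single-commodity flow.

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 states the results. Section 5 presents the factorization tool, and Section 6 builds the hard networks. The proofs are in the appendix.

## 2. Literature Review

### 2.1. Formulations of Rooted Connectivity

Patsakis et al. (2019) compare the single-commodity, multi-commodity and cut-set formulations of the IE requirement, and show that the last two are equally strong. Patsakis et al. (n.d.) add the Type II cuts, show that neither family implies the other, and relate the problem to rooted connected subgraphs.

Directed flow and cut formulations are classical for Steiner trees (Wong 1984) and are also used for connected subgraphs (Dilkina and Gomes 2010). The Type III cuts are not new. They are node-variable versions of Steiner partition inequalities (Chopra and Rao 1994), and on trees they include the generalized subtour elimination constraints (Goemans 1994). Van Vyve and Wolsey (2006) and Kazemi et al. (2021) design formulations that give up strength in exchange for size.

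### 2.2. Lower Bounds on Formulation Size

Yannakakis (1991) characterized the size of linear formulations by factorizations of slack matrices. Gouveia et al. (2013) and Fiorini et al. (2015) extended this to semidefinite formulations.

The closest results concern spanning trees of the complete graph. Pelleriti and Pokutta (2026a) prove a lower bound of $\Omega(n^3/\log^7 n)$ for linear formulations. Pokutta (2026) shows that the smallest semidefinite formulation has order $\Theta(n^2)$, which is proportional to the number of edges. We know of no earlier semidefinite lower bound for the cuts studied here that is superlinear in the number of edges.

Lee et al. (2015) proved superpolynomial semidefinite lower bounds for the cut and traveling salesman polytopes. Exponential bounds have since been obtained for matching (OpenAI 2026) and other problems (Pelleriti and Pokutta 2026b). Our cuts have small formulations, so the task is to find a polynomial exponent, and the argument cannot lose a constant factor in it.

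We borrow several ideas. Planting a small instance at random coordinates comes from Chan et al. (2016) and Lee et al. (2015). Proposition 2 is the entropy argument for quantum random access codes (Nayak 1999). Comparing square roots across related inputs follows Bar-Yossef et al. (2004), and rescaling a factorization follows Briët et al. (2015). Our contributions are the iterated factorization of Proposition 3 and its application to connectivity.

## 3. Notation

A network has a bus set $N$, a branch set $E$ and a generator set $G$. The graph $(N,E)$ is simple, and each bus has at most one generator. For $S\subseteq N$, let $G(S)$ be the generators in $S$ and $\delta(S)$ the branches with exactly one end in $S$. Let $E[S]$ be the branches with at least one end in $S$.

A binary vector $\boldsymbol u$ records which buses, branches and generators are energized. It belongs to $H$ if energized branches and generators have energized buses, and each energized bus is joined to an energized generator by energized branches.

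A *semidefinite formulation of size $s$* is a set
$$P=\{\pi(X): X\in\mathcal L,\ X\succeq0\},\qquad H\subseteq P\subseteq[0,1]^{N\cup E\cup G},$$
where $X$ is a symmetric matrix of order $s$, $\mathcal L$ is an affine subspace and $\pi$ is an affine map. Equations are not counted. A linear inequality is a diagonal block of order one, and the orders of several blocks add up.

We write $[b]=\{1,\dots,b\}$ and $\langle A,X\rangle=\operatorname{tr}(AX)$. The Frobenius norm is $\|\cdot\|_F$, and logarithms are natural. We abbreviate positive semidefinite to psd.

## 4. Formulating the Island Energization Constraints

### 4.1. Three Families of Cuts

For disjoint $S,U\subseteq N$, define
$$D_{S,U}(\boldsymbol u)=\sum_{(ij)\in\delta(S)\cup E[U]}u_{ij}+\sum_{g\in G(S\cup U)}u_g-\sum_{i\in U}u_i .$$
The *Type III cuts* for bus $k$ are
$$D_{S,U}(\boldsymbol u)\ge u_k,\qquad k\in S,\quad S\cap U=\emptyset. \tag{1}$$
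Taking $U=\emptyset$ gives the Type I cuts. Taking $S=\{k\}$ gives the Type II cut of the set $U\cup\{k\}$.

A formulation implies a cut *within a factor* $\alpha\ge1$ if $D_{S,U}(\boldsymbol u)\ge u_k/\alpha$ throughout $P$.

### 4.2. Upper Bounds

PROPOSITION 1. *Consider a network with $n$ buses and $m$ branches.*

*(i) For any $t\ge1$ buses, a linear formulation of size $O(t(m+n))$ implies their Type III cuts.*

*(ii) A semidefinite formulation of size $O(n^2)$ implies all Type III cuts.*

Part (i) is the classical directed multi-commodity formulation. Part (ii) is the analogue of Pokutta's (2026) bound for spanning trees. Its proof uses the familiar device of squaring a function with values in $\{0,1\}$ (Gouveia et al. 2010).

### 4.3. Lower Bounds

THEOREM 1. *For every $\gamma\in(0,1)$ there is $\gamma'>0$ such that the following holds for all sufficiently large $n$ and all $t$ with $n^\gamma\le t\le n$. There is a connected network with at most $n$ buses, maximum degree three and one generator, and a set $K$ of at most $t$ buses, for which every semidefinite formulation implying the Type III cuts for the buses of $K$ within a factor $n^{\gamma'}$ has size at least $t\,n^{1-\gamma}$.*

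Take $t=n$ and compare with Proposition 1(ii). The worst-case semidefinite size of the Type III cuts has exponent two, both among all networks and among networks of maximum degree three.

THEOREM 2. *For every $\gamma\in(0,1)$ there is $\gamma'>0$ such that the following holds for all sufficiently large $n$. There is a connected network with at most $n$ buses, maximum degree three and one generator for which every semidefinite formulation implying all Type I cuts within a factor $n^{\gamma'}$ has size at least $n^{6/5-\gamma}$.*

REMARK 1. The proofs use only those points of $H$ whose energized part is a tree. Both theorems therefore also hold for models of radial operation. In Theorem 1 these trees contain all of $K$, so the bound also applies to the Steiner tree problem with fixed terminals.

## 5. A Low-Degree Factorization

A psd matrix of polynomial order carries little information about a typical variable on which it depends. The following statement is a quantitative form of this fact.

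PROPOSITION 2. *Let $x=(x_v)$ consist of independent variables, each uniform on a finite set. Let $F(x)$ be psd of order $r$, with $\operatorname{tr}F(x)\le\Theta$ for all $x$ and some $\Theta\ge1$. Then*
$$\sum_v\mathbb E\left\|\mathbb E[F\mid x_v]^{1/2}-(\mathbb EF)^{1/2}\right\|_F^2\le(1+\operatorname{tr}\mathbb EF)\log(er\Theta).$$

We also need to control the joint effect of several variables. Let $x$ be a uniformly random binary vector whose coordinates are divided into $d$ *groups*, each of size at most $n_0$. A *partial assignment* $\tau$ fixes at most one coordinate in each group. Its *support* is the set of groups in which it fixes a coordinate, and $|\tau|$ is their number.

PROPOSITION 3. *Let $A(x)$ have order $r$, with $0\preceq A(x)\preceq\Theta I$ and $\Theta\ge1$. Define $\lambda$ by*
$$\lambda^{-1}=2d\log\!\big(e^2(1+\Theta)\,r\,(2n_0+1)^d\big).$$
*There are matrices $Y(\tau)$, with $r$ columns and a common number of rows, such that the sums $V(\tau)=\sum_{\tau'\subseteq\tau}Y(\tau')$ satisfy*
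$$V(\tau)^TV(\tau)=\mathbb E[A\mid\tau]\quad\text{for every }\tau, \tag{2}$$
*and*
$$\sum_\tau\lambda^{|\tau|}\,Y(\tau)^TY(\tau)\preceq3(I+\mathbb EA). \tag{3}$$

To see what this gives, suppose that $\mathbb EA=I$ and that each group has $n_0$ coordinates. A typical term with $|\tau|=j$ then has squared Frobenius norm $O(r/(\lambda n_0)^j)$. If $r$ is well below $(\lambda n_0)^2$, two independently chosen coordinates have an almost additive effect on $V$. This is the source of the exponent two in Theorem 1.

## 6. The Hard Networks

Both constructions use a tree with $q$ long legs fed through a single branch. We show that a cut for a bus served by one leg forces a certain variance on that leg. A small formulation has nearly the same variance when the cut concerns other buses. The $q$ variances then add up to more than the slack of a single cut.

### 6.1. Corridors

Fix an integer $\ell\ge5$, and let $1\le h\le\ell$. Asymptotic notation refers to an integer $b\to\infty$, with constants depending only on $\ell$. Set
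$$\nu=b^\ell,\quad t_0=b^h,\quad \alpha=\lfloor b^{1/(1000\ell)}\rfloor,\quad \rho=1/\alpha,\quad q=\alpha^2,\quad L=4q^2,\quad \varepsilon=b^{-0.1}.$$

A *layer* is a copy of $[b]^\ell$. Between consecutive layers, the string $(y_1,\dots,y_\ell)$ is adjacent to the $b$ strings $(y_2,\dots,y_\ell,y')$.

The only generator is at a root bus, which is adjacent to every bus of an *entry layer*. From the entry layer start $q$ disjoint *corridors*, each with $(L+2)\ell$ layers. A corridor is divided into *sections* $0,\dots,L+1$ of $\ell$ layers each. Sections $1,\dots,L$ are *inner*.

A *random spider* consists of the root, a uniformly chosen entry bus, and one path from that bus through each corridor. The paths are obtained by appending independent uniform symbols.

We complete this common part in two ways. Each completion specifies:

- a *context* $\omega$, uniform on a finite set;
- groups of buses, including the entry layer and each corridor layer, with one bit $x_v$ for each bus in a group;
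- a cut for each pair $(\omega,x)$;
- a random tree $T$ extending the spider.

We write $\boldsymbol u^T\in H$ for the state that energizes $T$ and the generator.

### 6.2. The Network for Type III Cuts

Append $h$ *distribution layers* to each corridor. A bus in such a layer is a pair consisting of a string and a *channel* in $[b]$. Adjacency follows the rule for strings and ignores channels.

For each *address* $a\in[b]^h$, add a critical bus $k_a$. It is adjacent, in the last distribution layer of every corridor, to the buses whose strings end with $a$. These $t_0$ critical buses form $K$.

The context is an address $a$. In distribution layer $i$ of each corridor, the buses whose strings end with $a_1\cdots a_i$ form one more group. The cut and its slack are
$$S=\{k_a\}\cup\{v:x_v=1\},\qquad \operatorname{sl}_T(a,x)=D_{S,N\setminus S}(\boldsymbol u^T)-\rho\,u^T_{k_a}.$$

To construct $T$, suppose the spider ends at the string $y$ in corridor $j$. For $1\le i\le h$ and each prefix $\pi\in[b]^i$, include the bus with string $y_{i+1}\cdots y_\ell\,\pi$ and an independent uniform channel. Join it to the bus of the preceding prefix, or to $y$ if $i=1$. Finally, choose independent uniform indices $j(a)\in[q]$, and attach $k_a$ to the bus of prefix $a$ in corridor $j(a)$.

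### 6.3. The Network for Type I Cuts

Here $\ell=5h$. Add $t_0^2b$ *hubs*, indexed by strings of length $2h+1$. Join each bus in the last layer of each corridor to the hub indexed by its last $2h+1$ symbols. Add $t_0^3b$ *loads*, each adjacent to every hub.

A *seed* consists of a hub and a $(t_0-1)$-tuple of loads. A context is $\omega=(k,\zeta_1,\dots,\zeta_{t_0})$, where $k$ is a load and the $\zeta_i$ are seeds. There are no further groups. The set $S$ consists of $k$, all buses in the seeds, and $\{v:x_v=1\}$. The slack is
$$\operatorname{sl}_T(\omega,x)=D_{S,\emptyset}(\boldsymbol u^T)-\rho\,u^T_k .$$

To construct $T$, extend each leg $j$ of the spider to its hub $\eta_j$. Attach to $\eta_j$ a list of $t_0$ independent uniform loads. With probability $1-o(1)$ all these hubs and loads are distinct, and then $T$ is a tree.

### 6.4. Factorizing the Slack

Consider either network. Suppose a formulation of size $s$ implies the corresponding cuts within the factor $\alpha$, and
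$$s+1\le\nu t_0/b^2. \tag{4}$$
We will show that this is impossible for large $b$.

PROPOSITION 4. *Under these assumptions, there are psd matrices $A(\omega,x)$ and $X_T$ of order $r\le s+1$ such that*
$$\langle A(\omega,x),X_T\rangle=\operatorname{sl}_T(\omega,x)+O(1/b),\qquad \mathbb E_{\omega,x}A=I,\qquad A(\omega,x)\preceq b^{O(1)}I.$$
*The matrix $A(\omega,x)$ depends only on the cut specified by $(\omega,x)$.*

Apply Proposition 3 to each function $A(\omega,\cdot)$, using a common $\lambda$ and making the same choice for equal functions. This gives matrices $Y_\omega$ and $V_\omega$, which do not depend on $T$. There are $d=O(\alpha^6)$ groups. Hence $\beta=d/\lambda$ is $O(\alpha^{18}\log b)$, and
$$\beta^{3\ell}\le b^{0.1}. \tag{5}$$

In every context, $T$ has exactly one bus in each group, called its *pointer*. A *pattern* $\sigma$ assigns a bit to each group. Assigning these bits to the pointers gives a partial assignment, and we write $V_\omega(\sigma)$ for its matrix. This matrix is a sum of one term $Y_\omega$ for each set $J$ of groups.

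The groups are arranged in $q$ paths issuing from the entry layer, and we measure distances between groups along these paths. A set $J$ is *remote* if it contains an inner group and another group at distance at least $\ell$ from it. A set that contains an inner group and is not remote lies within two consecutive sections of one corridor.

Let $\widetilde V_\omega(\sigma)$ be $V_\omega(\sigma)$ with the remote terms deleted. Say that $\tau$ is *on $T$* if it fixes only pointers. For a family $\mathcal J$ of sets of groups, define
$$\Sigma_\omega(\mathcal J)=\sum_{\tau\text{ on }T:\ \operatorname{supp}\tau\in\mathcal J}d^{|\tau|}\,Y_\omega(\tau)^TY_\omega(\tau).$$
Let $R_\omega$ be this matrix for the family of all remote sets.

We use two kinds of patterns.

- A *$j$-pattern* is zero on the entry layer and on all groups belonging to corridors other than $j$. In corridor $j$ it is zero on section $0$, constant on each inner section, and one on all later groups. Its *rises* and *falls* are its changes from $0$ to $1$ and from $1$ to $0$ along the corridor.
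- A *reference pattern* is given by positions $i_1,\dots,i_q\in\{2,\dots,L-2\}$. It is one on the entry layer and on sections $0,\dots,i_j$ of each corridor $j$. It is zero elsewhere.

On reference patterns,
$$\widetilde V_\omega=Z^0_\omega+\sum_{j=1}^qZ^j_\omega(i_j). \tag{6}$$
Here $Z^j_\omega$ collects the nonremote terms that meet sections $2,\dots,L-1$ of corridor $j$. These terms involve only inner groups of that corridor. The remainder $Z^0_\omega$ does not depend on the positions.

A *window* is one of the sets $\{2c+2,2c+4,\dots,2c+2q\}$ with integer $0\le c<q^2$. For a window $W$, let $\bar Z$ be the average of $Z^j_\omega(i)$ over $i\in W$, and set
$$Q^{j,W}_\omega=\frac1q\sum_{i\in W}\big(Z^j_\omega(i)-\bar Z\big)^T\big(Z^j_\omega(i)-\bar Z\big).$$

### 6.5. The Contradiction

The variance on a single leg comes from the next proposition. For vectors $f_i$ with average $\bar f$ over $W$, write $\operatorname{Var}_W f=q^{-1}\sum_{i\in W}\|f_i-\bar f\|^2$.

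PROPOSITION 5. *Let $p$ map $\{0,1\}^L$ to a Euclidean space and have the form $p(\sigma)=\sum_{i=0}^L\varphi_i(\sigma_i,\sigma_{i+1})$, where $\sigma_0=0$ and $\sigma_{L+1}=1$. Suppose $\kappa,\varepsilon'\in[0,1]$ and*
$$\big|\,\|p(\sigma)\|^2-(\operatorname{rises}(\sigma)-\kappa)\big|\le\varepsilon'$$
*whenever $\sigma$ has at most three rises. Then the vectors $f_i=p(1^i0^{L-i})$ satisfy $\operatorname{Var}_Wf\ge\kappa-O(\varepsilon'+1/q)$ for some window $W$.*

Let $\theta=0$ for the Type III network and $\theta=1$ for the Type I network. Write $\operatorname{sl}_T(\omega,\sigma)$ for the mean slack over $x$, conditional on the pattern $\sigma$.

A *witness* is a tree $T$ of the form described above, together with distributions $\mu_0,\dots,\mu_q$ on contexts, that has three properties.

**(W1)** The mean slack over uniform $(\omega,x)$ is $O(d)$. For every $j$-pattern $\sigma$ and every reference pattern $\sigma'$,
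$$\mathbb E_{\mu_j}\operatorname{sl}_T(\omega,\sigma)=\operatorname{rises}(\sigma)+\theta\operatorname{falls}(\sigma)-\rho+O(\varepsilon),$$
$$\mathbb E_{\mu_0}\operatorname{sl}_T(\omega,\sigma')\le\theta q+2+O(\varepsilon).$$

**(W2)** $\mathbb E_{\mu_j}R_\omega\preceq\varepsilon I$ for $0\le j\le q$.

**(W3)** $\mathbb E_{\mu_j}Q^{j,W}_\omega\preceq(1+\varepsilon)\,\mathbb E_{\mu_0}Q^{j,W}_\omega+\varepsilon I$ for $1\le j\le q$ and every window $W$.

PROPOSITION 6. *For sufficiently large $b$, no witness exists.*

PROPOSITION 7. *Under (4), the Type III network has a witness for all sufficiently large $b$.*

PROPOSITION 8. *Under (4), the Type I network has a witness for all sufficiently large $b$.*

These three propositions refute (4). Theorems 1 and 2 follow by splitting buses of high degree.

## 7. Conclusions and Future Research

On worst-case networks of maximum degree three, directed multi-commodity flow has essentially the smallest size of any semidefinite formulation implying the Type III cuts. Weakening the cuts by a subpolynomial factor does not change this. Even the Type I cuts need a size polynomially larger than that of the network. For general networks, these results give a theoretical reason to generate cuts during the search.

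Three questions remain open here. First, the worst-case exponent for Type I cuts alone lies between $6/5$ and $2$, and we have not determined it. Second, the exponent $\gamma'$ is small, so we do not obtain the exact trade-off between size and strength for large factors. Third, our networks are far from planar, and the bounds apply only at very large sizes. They do not exclude small formulations that exploit the geography of a particular transmission system.

## References

Bar-Yossef Z, Jayram TS, Kumar R, Sivakumar D (2004) An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences* 68(4):702–732.

Briët J, Dadush D, Pokutta S (2015) On the existence of 0/1 polytopes with high semidefinite extension complexity. *Mathematical Programming* 153(1):179–199.

Carlen EA, Lieb EH (2014) Remainder terms for some quantum entropy inequalities. *Journal of Mathematical Physics* 55(4):042201.

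Chan SO, Lee JR, Raghavendra P, Steurer D (2016) Approximate constraint satisfaction requires large LP relaxations. *Journal of the ACM* 63(4):34.

Chopra S, Rao MR (1994) The Steiner tree problem I: Formulations, compositions and extension of facets. *Mathematical Programming* 64:209–229.

Dilkina B, Gomes CP (2010) Solving connected subgraph problems in wildlife conservation. *Proceedings of CPAIOR*, 102–116.

Fiorini S, Massar S, Pokutta S, Tiwary HR, de Wolf R (2015) Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62(2):17.

Goemans MX (1994) The Steiner tree polytope and related polyhedra. *Mathematical Programming* 63:157–182.

Gouveia J, Parrilo PA, Thomas RR (2010) Theta bodies for polynomial ideals. *SIAM Journal on Optimization* 20(4):2097–2118.

Gouveia J, Parrilo PA, Thomas RR (2013) Lifts of convex sets and cone factorizations. *Mathematics of Operations Research* 38(2):248–264.

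Kazemi A, Le Bodic P, Ernst AT, Krishnamoorthy M (2021) New partial aggregations for multicommodity network flow problems: An application to the fixed-charge network design problem. *Computers & Operations Research* 136.

Lavaei J, Low SH (2012) Zero duality gap in optimal power flow problem. *IEEE Transactions on Power Systems* 27(1):92–107.

Lee JR, Raghavendra P, Steurer D (2015) Lower bounds on the size of semidefinite programming relaxations. *Proceedings of STOC*, 567–576.

Lieb EH, Ruskai MB (1973) Proof of the strong subadditivity of quantum-mechanical entropy. *Journal of Mathematical Physics* 14(12):1938–1941.

Nayak A (1999) Optimal lower bounds for quantum automata and random access codes. *Proceedings of FOCS*, 369–376.

OpenAI (2026) Exponential PSD rank of positively shifted matching matrices. Preprint, github.com/openai/math.

Patsakis G, Aravena I, Rajan D, Oren S (n.d.) Formulations and valid inequalities for optimal black start allocation in power systems. Manuscript.

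Patsakis G, Rajan D, Aravena I, Oren S (2019) Strong mixed-integer formulations for power system islanding and restoration. *IEEE Transactions on Power Systems* 34(6):4880–4888.

Pelleriti N, Pokutta S (2026a) A near-cubic lower bound on the extension complexity of the spanning tree polytope. arXiv:2612.14834.

Pelleriti N, Pokutta S (2026b) Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

Pokutta S (2026) (Approximate) symmetric extension complexity of the spanning tree polytope. arXiv:2606.17017.

Tropp JA (2012) User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12(4):389–434.

Van Vyve M, Wolsey LA (2006) Approximate extended formulations. *Mathematical Programming* 105:501–522.

Wong RT (1984) A dual ascent approach for Steiner tree problems on a directed graph. *Mathematical Programming* 28:271–287.

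Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43(3):441–466.

# Proofs of Statements

## EC.1. Proof of Proposition 1

Regard each generator as an arc entering its bus from an external source. Introduce nonnegative arc variables with $y_{ij}+y_{ji}\le u_{ij}$ and $y_g\le u_g$. Require the total value entering each bus $i$ to equal $u_i$. For $\boldsymbol u\in H$, these conditions are met by a forest that spans the energized buses and is directed away from the generators.

Let $y^-(S)$ be the total value of the arcs entering $S$. Every arc that enters $S$ or has its head in $U$ belongs to a branch or generator counted in $D_{S,U}$. The arcs with head in $U$ have total value $\sum_{i\in U}u_i$. Therefore $D_{S,U}(\boldsymbol u)\ge y^-(S)$, and it suffices to enforce $y^-(S)\ge u_k$.

For (i), require for each of the $t$ buses $k$ a flow of value $u_k$ from the source to $k$, within the capacities $y$.

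For (ii), let $x$ be the indicator of $S$. Let $\phi(S,k)$ list the numbers $x_i$ for $i\in N$, $x_ix_j$ for $(ij)\in E$, and $x_i\mathbf 1[k=l]$ for $i,l\in N$. Add a matrix $X\succeq0$ and the equations
$$\phi(S,k)^TX\phi(S,k)=y^-(S)-u_k,\qquad k\in S\subseteq N.$$
These imply the cuts.

It remains to find $X$ for a given forest. For an energized bus $i$, let $x_i'$ be the bit of its parent, or zero if a generator feeds it. Let $z_i$ indicate that $i$ lies on the forest path to $k$, with $z_i=0$ if $k$ is not energized. Put
$$\psi_i=x_i(1-x_i')-z_i(x_i-x_i').$$
Then $\psi_i\in\{0,1\}$, and $\psi_i=c_i^T\phi(S,k)$ for a vector $c_i$ that depends only on the forest. Telescoping along the path gives $\sum_i\psi_i=y^-(S)-u_k$. Since $\psi_i^2=\psi_i$, the matrix $X=\sum_ic_ic_i^T$ satisfies the equations. $\square$

## EC.2. Proofs of Statements of Section 5

### EC.2.1. Proof of Proposition 2

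Write $\mathsf S$ for von Neumann entropy and $\mathsf D$ for quantum relative entropy. We use two published facts. Strong subadditivity (Lieb and Ruskai 1973) implies
$$\mathsf S(X_1\cdots X_n\mid\mathcal Q)\le\sum_v\mathsf S(X_v\mid\mathcal Q).$$
For psd matrices $M,M'$ of trace one, $\mathsf D(M\|M')\ge\|M^{1/2}-M'^{1/2}\|_F^2$ (see Carlen and Lieb 2014).

Let $\Omega=\prod_v\Omega_v$ be the domain of $x$. We may assume that $f=\operatorname{tr}\mathbb EF$ is positive. Consider the block-diagonal state with blocks $F(x)/(f|\Omega|)$. It has a classical register $X$ and a register $\mathcal Q$ of dimension $r$.

Each value of $X$ has probability at most $\Theta/(f|\Omega|)$. Since $X$ is classical,
$$\mathsf S(X\mid\mathcal Q)\ge\mathsf S(X)-\log r\ge\log|\Omega|-\log(r\Theta/f).$$
Consequently,
$$\sum_v\big(\log|\Omega_v|-\mathsf S(X_v\mid\mathcal Q)\big)\le\log(r\Theta/f).$$

The term for $v$ is the relative entropy of the state on $X_v\mathcal Q$ with respect to the product of the uniform distribution and $\mathbb EF/f$. By the second fact, it is at least
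$$f^{-1}\,\mathbb E\big\|\mathbb E[F\mid x_v]^{1/2}-(\mathbb EF)^{1/2}\big\|_F^2 .$$
The claim follows from $f\log(r\Theta/f)\le f\log(r\Theta)+1$. $\square$

### EC.2.2. Proof of Proposition 3

*Step 1: a trace bound.* Assume only that $A$ is psd and $\operatorname{tr}A(x)\le\Theta$. We construct matrices satisfying (2) and
$$\sum_\tau\lambda^{|\tau|}\|Y(\tau)\|_F^2\le e\,(1+\operatorname{tr}\mathbb EA). \tag{EC.1}$$

Process the groups in order. After $i$ groups, we have matrices $Y_i(\tau)$ for the partial assignments on these groups. They are functions of the remaining bits $x_{>i}$. Let $V_i$ be the corresponding sums. We maintain, for every $x_{>i}$,
$$V_i(\tau)^TV_i(\tau)=\mathbb E[A\mid\tau,x_{>i}],$$
$$\Psi_i:=1+\sum_\tau\lambda^{|\tau|}\|Y_i(\tau)\|_F^2\le(1+1/d)^i\,\mathbb E[1+\operatorname{tr}A\mid x_{>i}].$$
Start with $Y_0(\emptyset)=A^{1/2}$.

For the inductive step, place the matrices $\lambda^{|\tau|/2}Y_i(\tau)$ side by side to form a matrix $Z$. Then $V_i(\tau)=ZC_\tau$, where $C_\tau$ does not depend on $x$. The Gram matrix $F=Z^TZ$ has order at most $r(2n_0+1)^d$ and trace at most $e(1+\Theta)$.

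Fix $x_{>i+1}$ and take expectations over group $i+1$. For $v$ in that group and $c\in\{0,1\}$, set
$$Z_*=(\mathbb EF)^{1/2},\qquad Z_{v,c}=\mathbb E[F\mid x_v=c]^{1/2}.$$
Define $Y_{i+1}(\tau)$ as $\lambda^{-|\tau|/2}$ times column block $\tau$ of $Z_*$. Define $Y_{i+1}(\tau\cup\{x_v=c\})$ as $\lambda^{-|\tau|/2}$ times column block $\tau$ of $Z_{v,c}-Z_*$. Then
$$V_{i+1}(\tau)=Z_*C_\tau,\qquad V_{i+1}(\tau\cup\{x_v=c\})=Z_{v,c}C_\tau,$$
which preserves the first invariant.

By Proposition 2 and the choice of $\lambda$,
$$\Psi_{i+1}=1+\operatorname{tr}\mathbb EF+\lambda\sum_{v,c}\|Z_{v,c}-Z_*\|_F^2\le(1+1/d)(1+\operatorname{tr}\mathbb EF).$$
Since $1+\operatorname{tr}\mathbb EF=\mathbb E\Psi_i$, this preserves the second invariant. Taking $i=d$ proves (EC.1).

*Step 2: the matrix bound.* Return to the hypothesis $A\preceq\Theta I$. Let $\mathcal K$ be the set of left-hand sides of (3), over all systems $Y$ satisfying (2). It is convex, because one can stack $\sqrt c\,Y$ on top of $\sqrt{1-c}\,Y'$.

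For $M\succ0$ of trace one, apply Step 1 to $M^{1/2}AM^{1/2}$. Multiplying the resulting matrices on the right by $M^{-1/2}$ gives $C\in\mathcal K$ with
$$\langle C,M\rangle\le e\,(1+\langle\mathbb EA,M\rangle). \tag{EC.2}$$

Suppose no $C\in\mathcal K$ satisfies $C\prec3(I+\mathbb EA)$. Separation gives $M_0\succeq0$ of trace one such that
$$\langle C,M_0\rangle\ge3(1+\langle\mathbb EA,M_0\rangle)\quad\text{for all }C\in\mathcal K.$$
Take $M=(1-c)M_0+cI/r$. Every $C\in\mathcal K$ is psd, so $\langle C,M\rangle\ge(1-c)\langle C,M_0\rangle$. Since $e<3$, this contradicts (EC.2) for small $c>0$. $\square$

## EC.3. Proofs of Statements of Section 6

### EC.3.1. Proof of Proposition 4

Restrict the formulation to the smallest face of the psd cone containing its feasible matrices. It is then strictly feasible. By conic duality, every affine function that is nonnegative on $P$ has the form $\langle A,X\rangle+c$ on feasible matrices, with $A\succeq0$ and $c\ge0$.

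Choose one such representation for each weakened cut and one feasible matrix for each $\boldsymbol u^T$. Appending a diagonal entry for $c$ gives an exact factorization
$$\operatorname{sl}_T(\omega,x)=\langle A(\omega,x),X_T\rangle$$
of order at most $s+1$. Restrict it to the sum of the ranges of the matrices $A(\omega,x)$, and call the resulting order $r$.

Let $A^*$ maximize the determinant over the convex hull of these matrices. Applying a congruence to them, and the inverse congruence to the $X_T$, we may assume $A^*=I$. First-order optimality gives $\operatorname{tr}A(\omega,x)\le r$. Moreover, $\operatorname{tr}X_T=\langle A^*,X_T\rangle$ is at most the largest slack, which is at most $b^{\ell+4}$.

Add $b^{-\ell-5}I$ to every $A(\omega,x)$. This changes each inner product by at most $1/b$. A second congruence makes $\mathbb EA=I$. After it, $A\preceq(r+1)b^{\ell+5}I$. $\square$

### EC.3.2. Proof of Proposition 5

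Put $p_0=p(0^L)$, $p_1=p(1^L)$ and $z_i=p_0+p_1-f_i$. All these vectors, and all $f_i$, have norm $O(1)$.

Take even positions $2\le i<i'\le L-2$. Divide the coordinates into the four intervals
$$[1,i],\qquad\{i+1\},\qquad[i+2,i'],\qquad[i'+1,L].$$
Denote a pattern that is constant on these intervals by four bits. Thus $f_i=p(1000)$ and $f_{i'}=p(1110)$.

Because only neighboring coordinates interact,
$$\xi:=p(1000)-p(0000)=p(1010)-p(0010)=p(1011)-p(0011),$$
$$p(0011)-p(0010)=p(1111)-p(1110).$$
Each change in the first line adds one rise. Hence
$$\|\xi\|^2+2\langle\xi,y\rangle=1+O(\varepsilon')\quad\text{for }y\in\{p(0000),p(0010),p(0011)\}.$$
By the second line, $z_{i'}=p(0000)+p(0011)-p(0010)$. This is an affine combination of the three vectors, so
$$\|z_{i'}+\xi\|^2=\|z_{i'}\|^2+1+O(\varepsilon').$$

Now $z_{i'}+\xi=p_1+f_i-f_{i'}$ and $\|p_1\|^2=1-\kappa+O(\varepsilon')$. Set $\psi_i=\tfrac12\|z_i\|^2+2\langle p_1,f_i\rangle$. Expanding the square gives
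$$\|f_i-f_{i'}\|^2=\kappa+\tfrac12\big(\|z_i\|^2+\|z_{i'}\|^2\big)+\psi_{i'}-\psi_i+O(\varepsilon').$$

Average this identity over the pairs $i<i'$ of a window $W$. The left side becomes $\frac{2q}{q-1}\operatorname{Var}_Wf$. The average of $\|z_i\|^2$ is at least $\operatorname{Var}_Wz=\operatorname{Var}_Wf$. Therefore
$$\frac{q+1}{q-1}\operatorname{Var}_Wf\ge\kappa+\operatorname*{avg}_{i<i'\text{ in }W}(\psi_{i'}-\psi_i)-O(\varepsilon').$$

Finally, average over the $q^2$ windows. For a fixed pair of offsets within the window, the sum of $\psi_{i'}-\psi_i$ telescopes to $O(q)$ bounded terms. Its average is thus $O(1/q)$, and some window satisfies the claim. $\square$

### EC.3.3. Proof of Proposition 6

Suppose a witness exists, and write $X=X_T$. By Proposition 4 and (W1), $\operatorname{tr}X=O(d)=O(\alpha^6)$.

For $0\le j\le q$, consider matrix functions of $\omega$ with squared norm $\mathbb E_{\mu_j}\|\cdot\|_F^2$. In this space define
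$$p_j(\sigma)=V_\omega(\sigma)X^{1/2},\qquad \tilde p_j(\sigma)=\widetilde V_\omega(\sigma)X^{1/2}.$$
By (2),
$$\|p_j(\sigma)\|^2=\mathbb E_{\mu_j}\operatorname{sl}_T(\omega,\sigma)+O(1/b).$$
We have $\sum_Jd^{-|J|}=(1+1/d)^d\le e$. The Cauchy–Schwarz inequality and (W2) therefore give
$$\|p_j(\sigma)-\tilde p_j(\sigma)\|^2\le e\,\langle\mathbb E_{\mu_j}R_\omega,X\rangle=O(\varepsilon d)=o(\alpha^{-20}). \tag{EC.3}$$

Let $j\ge1$. On $j$-patterns, $\tilde p_j$ is a sum of terms that each depend on two consecutive sections. Such a pattern has one more rise than falls. By (W1) and (EC.3), Proposition 5 applies to $\tilde p_j/\sqrt{1+\theta}$ with
$$\kappa=\frac{\theta+\rho}{1+\theta},\qquad\varepsilon'=o(\rho).$$
Moving a fall between positions in $\{2,\dots,L-2\}$ changes only the terms collected in $Z^j_\omega$. Since $1/q=o(\rho)$, we obtain a window $W_j$ with
$$\langle\mathbb E_{\mu_j}Q^{j,W_j}_\omega,X\rangle\ge\theta+\rho-o(\rho).$$
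By (W3) and $\varepsilon d=o(\rho)$, the same lower bound holds with $\mu_0$ in place of $\mu_j$.

Choose a random reference pattern $\sigma'$ by drawing each $i_j$ independently and uniformly from $W_j$. By (6), the variances add, so
$$\mathbb E\|\tilde p_0(\sigma')\|^2\ge\sum_{j=1}^q\langle\mathbb E_{\mu_0}Q^{j,W_j}_\omega,X\rangle\ge\theta q+(1-o(1))\,q\rho .$$
By (W1) and (EC.3), the left side is at most $\theta q+2+o(1)$. This is a contradiction, because $q\rho=\alpha\to\infty$. $\square$

### EC.3.4. Estimates Common to Propositions 7 and 8

In the remaining proofs $\delta=b^{-1/4}$, and "with high probability" means with probability $1-o(1)$. There are at most $qL\le b^{0.01}$ pairs $(j,W)$.

*Concentration.* The matrix Chernoff bound (Tropp 2012, Theorem 1.1) implies the following. Let independent psd matrices of order $r$ have norms at most $c$ and expectations summing to at most $I$. Then their sum fails to be $\preceq(1+\delta)I$ with probability at most $r\exp(-\delta^2/(3c))$.

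Suppose $M_i$ are independent psd matrices of order $r$ and norm at most $b^{-0.9}$. Apply the bound after congruence by $(\sum_i\mathbb EM_i+\delta I)^{-1/2}$. It gives
$$\sum_iM_i\preceq(1+\delta)\Big(\sum_i\mathbb EM_i+\delta I\Big), \tag{EC.4}$$
except with probability at most $r\exp(-b^{0.15}/3)$. This is small enough for all union bounds below.

*Expected weights.* Let $\omega$ be uniform and independent of $T$. Suppose that, in each context, each $\tau$ with support $J\in\mathcal J$ is on $T$ with probability at most $c_J$. Averaging (3) over $\omega$ gives
$$\mathbb E_{\omega,T}\,\Sigma_\omega(\mathcal J)\preceq6\max_{J\in\mathcal J}\big(\beta^{|J|}c_J\big)\,I. \tag{EC.5}$$

Three choices of $c_J$ are available.

- Every pointer has its own independent symbol, namely its channel if it has one and its last symbol otherwise. Hence $c_J=b^{-|J|}$ is always admissible.
- An inner pointer is uniform on $\nu$ strings. Hence $c_J=\nu^{-1}$ is admissible if $J$ contains an inner group.
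- An inner pointer is independent of any entry or corridor pointer at distance at least $\ell$. Hence $c_J=\nu^{-2}$ is admissible if $J$ is remote and contains no distribution group.

Let $\mathcal J_0$ consist of the remote sets that contain no distribution group or have more than $3\ell$ elements. By (5), $\beta^{|J|}c_J\le b^{0.1}/\nu^2$ on this family. Thus
$$\mathbb E_{\omega,T}\operatorname{tr}\Sigma_\omega(\mathcal J_0)\le6r\,b^{0.1}/\nu^2. \tag{EC.6}$$

By Cauchy–Schwarz, $\operatorname{tr}Q^{j,W}_\omega\le e\operatorname{tr}\Sigma_\omega(\mathcal J)$, where $\mathcal J$ is the family of sets collected in $Z^j_\omega$. These sets consist of at most $2\ell$ inner groups. By (4), (5) and (EC.5),
$$\mathbb E_{\omega,T}\operatorname{tr}Q^{j,W}_\omega=O(r\,b^{0.1}/\nu)=O(t_0b^{-1.9}). \tag{EC.7}$$

### EC.3.5. Proof of Proposition 7

We first choose the spider and the channels. They determine all the matrices $R_a$ and $Q_a^{j,W}$. By (4), $r\le\nu^2/b^2$.

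*Step 1: remote terms.* By (EC.6) and Markov's inequality, with high probability
$$t_0^{-1}\sum_a\Sigma_a(\mathcal J_0)\preceq b^{-1}I.$$

For $1\le i\le h$, let $\mathcal J_i$ consist of the remote sets with at most $3\ell$ elements whose deepest distribution layer is $i$. The families $\mathcal J_0,\dots,\mathcal J_h$ partition the remote sets. For a prefix $\pi\in[b]^i$, put
$$M_\pi=t_0^{-1}\sum_{a\text{ extending }\pi}\Sigma_a(\mathcal J_i).$$

Given $a$, a pointer in distribution layer $i$ is uniform on $b^{\ell-i+1}$ buses. It is independent of the inner pointers, because its random symbols come from section $L+1$ and its channel. So $c_J=b^{i-1}/\nu^2$ is admissible on $\mathcal J_i$. By (EC.5),
$$\mathbb E\sum_{\pi\in[b]^i}\operatorname{tr}M_\pi\le6\,b^{i-2.9}.$$
Call $\pi$ *heavy* if $\operatorname{tr}M_\pi>1/b$. The expected fraction of heavy prefixes of length $i$ is at most $6b^{-1.9}$.

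Now condition on the spider and on the channels in distribution layers before $i$. The matrices $M_\pi$ become independent, since $M_\pi$ depends only on the $q$ channels chosen for $\pi$. Each partial assignment involved still has to match a channel in layer $i$. Applying (EC.5) conditionally with $c_J=1/b$ gives
$$\sum_\pi\mathbb EM_\pi\preceq6b^{-0.9}I.$$
Replace $M_\pi$ by zero whenever $\pi$ is heavy, and apply (EC.4). With high probability, the sum over prefixes that are not heavy is $\preceq O(\delta)I$.

*Step 2: good addresses.* Call an address $a$ *good* if it has no heavy prefix and $\operatorname{tr}Q^{j,W}_a\le t_0/b$ for all $j$ and $W$. By (EC.7), the expected fraction of addresses violating the second condition is $O(qLb^{-0.9})=o(1)$.

We can therefore fix the spider and the channels so that the set $\mathcal A$ of good addresses satisfies
$$|\mathcal A|\ge t_0/2,\qquad \frac1{|\mathcal A|}\sum_{a\in\mathcal A}R_a\preceq O(\delta)I. \tag{EC.8}$$

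*Step 3: attaching the critical buses.* Choose the indices $j(a)$, and put $\mathcal A_j=\{a\in\mathcal A:j(a)=j\}$. Let $\mu_0$ be uniform on $\mathcal A$ and $\mu_j$ uniform on $\mathcal A_j$.

Since $t_0\ge b$, the scalar Chernoff bound gives $|\mathcal A_j|\ge(1-\delta)|\mathcal A|/q$ for all $j$, with high probability. Then (EC.8) gives $\mathbb E_{\mu_j}R_a\preceq O(q\delta)I$. This proves (W2).

For fixed $j$ and $W$, the matrices
$$\frac q{|\mathcal A|}\,\mathbf 1[j(a)=j]\,Q^{j,W}_a,\qquad a\in\mathcal A,$$
are independent and have norm at most $2q/b\le b^{-0.9}$. Their expectations sum to $\mathbb E_{\mu_0}Q^{j,W}_a$. By (EC.4) and the bound on $|\mathcal A_j|$, property (W3) holds with high probability. Fix indices for which (W2) and (W3) both hold.

*Step 4: slacks.* The root is never in $S$. The value $D_{S,N\setminus S}(\boldsymbol u^T)$ is the number of buses of $T$ in $S$ minus the number of branches of $T$ inside $S$. It therefore counts the buses of $T$ that lie in $S$ while their parents do not. The only buses of $T$ in $S$ are $k_a$ and the pointers with bit one. In particular, the slack is at most $d+1$.

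For a $j$-pattern and $a\in\mathcal A_j$, the parent of $k_a$ is in $S$. The slack is then the number of rises minus $\rho$.

For a reference pattern, the buses counted are the entry pointer and $k_a$. The slack is then $2-\rho$. This proves (W1). $\square$

### EC.3.6. Proof of Proposition 8

Let $\mu_0$ be uniform on all contexts. For $j\ge1$, define a preliminary distribution $\mu_j'$ as follows. Choose a uniform position in the list of loads attached to $\eta_j$, and let $k$ be the load in that position. Let $\zeta_1$ consist of $\eta_j$ and the other $t_0-1$ entries of the list. Draw the remaining seeds uniformly and independently.

*Step 1: remote terms.* Draw $T$, and then draw $\omega$ from $\mu_j'$. Given the spider, $\omega$ is uniform subject to the hub of $\zeta_1$ being $\eta_j$. Its density with respect to the uniform distribution is therefore at most $t_0^2b$.

In this network all remote sets belong to $\mathcal J_0$. By (EC.6), (4) and $\nu=t_0^5$,
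$$\mathbb E_T\,\mathbb E_{\mu_j'}\operatorname{tr}R_\omega\le t_0^2b\cdot6r\,b^{0.1}/\nu^2\le6b^{-2.9}.$$
The same bound holds for $\mu_0$. With high probability, the mean of $R_\omega$ is thus $\preceq b^{-1}I$ under $\mu_0$ and under every $\mu_j'$.

*Step 2: the effect of one seed.* Fix $j$ and $W$, and write $Q_\omega=Q^{j,W}_\omega$. This function depends on $T$ only through the inner pointers. They are independent of the hubs and the lists, since the hubs are determined by section $L+1$.

Under $\mu_0$, define
$$Q(k)=\mathbb E[Q_\omega\mid k],\qquad Q(k,\zeta)=\mathbb E[Q_\omega\mid k,\ \zeta_1=\zeta],$$
$$\Delta(k,\zeta)=\|Q(k,\zeta)^{1/2}-Q(k)^{1/2}\|_F^2 .$$
The function $Q_\omega$ is symmetric in the $t_0$ seeds, because permuting them does not change the cuts. By (3), its trace is at most $b^{O(1)}$. Apply Proposition 2 to the seeds for each fixed $k$. Together with (EC.7) and $t_0\ge b$, this gives
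$$\mathbb E\Delta\le\frac{O(\log b)\,(1+t_0b^{-1.9})}{t_0}=O\!\left(\frac{\log b}{b}\right).$$
The expectation is over the inner pointers and an independent uniform pair $(k,\zeta)$.

The pair $(k,\zeta_1)$ obtained by drawing $T$ and then sampling from $\mu_j'$ is also uniform and independent of the inner pointers. By Markov's inequality, with high probability
$$\mathbb E_{\mu_j'}\Delta\le b^{-0.9}\quad\text{for all }j,W. \tag{EC.9}$$
The inequality $\|y+z\|^2\le(1+\delta)\|y\|^2+(2/\delta)\|z\|^2$ also gives
$$Q(k,\zeta)\preceq(1+\delta)Q(k)+(2/\delta)\,\Delta(k,\zeta)\,I. \tag{EC.10}$$

*Step 3: sampling the loads.* Call a load $k$ *heavy for $j$* if $\operatorname{tr}Q(k)>t_0/b$ for some window $W$. By (EC.7), the expected fraction of heavy entries in list $j$ is $O(Lb^{-0.9})$. With high probability this fraction is at most $\delta$ for every $j$. Let $\mu_j$ be $\mu_j'$ conditioned on $k$ not being heavy for $j$. Step 1 then gives (W2).

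Given the inner pointers, the entries of list $j$ are independent and uniform. Apply (EC.4) to the matrices $Q(k)/t_0$, with heavy entries replaced by zero. With high probability, for all $j$ and $W$,
$$\frac1{t_0}\sum_{k\text{ in list }j,\text{ not heavy}}Q(k)\preceq(1+\delta)\big(\mathbb E_{\mu_0}Q_\omega+\delta I\big).$$
Combining this with (EC.9) and (EC.10) yields
$$(1-\delta)\,\mathbb E_{\mu_j}Q_\omega\preceq(1+\delta)^2\big(\mathbb E_{\mu_0}Q_\omega+\delta I\big)+2b^{-0.65}I.$$
This implies (W3). Fix an outcome for which (W2) and (W3) hold and all hubs and loads of $T$ are distinct.

*Step 4: slacks.* Here $D_{S,\emptyset}(\boldsymbol u^T)$ is the number of branches of $T$ that cross $S$. The uniformly drawn entries of $\omega$ can affect the slack only by hitting $T$.

There are at most $t_0$ uniformly drawn hubs. Each hits $T$ with probability $q/(t_0^2b)$, and then changes the slack by at most $t_0+1$. There are at most $t_0^2$ uniformly drawn loads. Each hits $T$ with probability $q/(t_0^2b)$, and then changes the slack by at most two. The total expected effect is $O(q/b)=O(\varepsilon)$.

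Apart from this effect, the mean slack is $O(d)$. Under $\mu_j$ and a $j$-pattern, the hub $\eta_j$ and its loads lie in $S$ and $u^T_k=1$. The slack is then the number of rises and falls minus $\rho$. Under $\mu_0$ and a reference pattern, the crossing branches are the root branch and one branch in each corridor, so the slack is at most $q+1$. This proves (W1). $\square$

## EC.4. Proof of Theorems 1 and 2

Propositions 6–8 show that (4) fails for large $b$. On either network, a formulation implying the relevant cuts within the factor $\alpha$ therefore has
$$s+1>\nu t_0/b^2. \tag{EC.11}$$
Only the cuts with $U=N\setminus S$ were used for the first network, and only those with $U=\emptyset$ for the second.

*Reducing the degree.* Each network is connected and has $O(\alpha^6\nu b^3)$ branches. Replace each bus by a path with one new bus for each incident branch, and attach one such branch to each new bus. Place the generator, or the designation as a critical bus, at one bus of the corresponding path. The new network is connected, has maximum degree three, and has at most $\nu b^4$ buses for large $b$.

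Take a formulation for the new network. Add equations making all bus and branch variables on each replacement path equal, and read their common value as the variable of the original bus. This gives a formulation of the same size for the original network.

Replacing a set $S$ by the union of its paths preserves $D_{S,\emptyset}$. It also preserves $D_{S,N\setminus S}$, because a path with $c$ buses outside $S$ contributes $(c-1)u_i-cu_i=-u_i$. Hence (EC.11) holds for the new network.

*Choosing the parameters.* Given $\gamma$, choose a multiple $\ell$ of five with $\ell\ge10/\gamma$. Set
$$b=\lfloor n^{1/(\ell+4)}\rfloor,\qquad\gamma'=\frac1{2000\,\ell(\ell+4)}.$$
For large $n$ we have $n/2\le\nu b^4\le n$, $\;n^{\gamma'}\le\alpha$ and $b^{10}=o(n^\gamma)$.

For Theorem 1, let $h\le\ell$ be maximal with $b^h\le t$. Since $t\ge n^\gamma\ge b$, we have $h\ge1$. Moreover, $t_0\ge\min(t/b,\nu)\ge t/(2b^4)$. By (EC.11),
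$$s+1>\frac{tn}{4b^{10}},$$
so $s\ge t\,n^{1-\gamma}$ for large $n$.

For Theorem 2, take $h=\ell/5$. By (EC.11),
$$s+1>\frac{\nu^{6/5}}{b^2}\ge\frac{n^{6/5}}{3b^7},$$
so $s\ge n^{6/5-\gamma}$ for large $n$. $\square$
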